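\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,fullpage,enumerate,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\qf}{\mathrm{qf}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\begin{document}

\title{Unconfined Stochastic Gradient Descents on Manifolds and Weighted Low-Rank Approximation without Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that adaptive stochastic gradient descent for weighted low-rank approximation needs neither a regularizer nor a small initial learning rate to drive the time-averaged squared gradient to zero, even though its iterates may escape to infinity. The critical exponent is $\frac12$ for adaptive learning rates and $\frac23$ for deterministic ones.
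\end{abstract}

\maketitle

\section{Introduction}

\subsection{Stochastic Gradient Descents for Weighted Low-Rank Approximation}
Let $M$ be a Riemannian manifold with a retraction $R$, and let $F(x)=E(f(x,\omega))$ be a cost function on $M$. Given independent samples $\omega_t$, a stochastic gradient descent is the recursion
\begin{equation}\label{eq-sgd}
x_{t+1}=R_{x_t}(-\eta_t\bg_t),\qquad \bg_t=\nabla_Mf(x_t,\omega_t).
\end{equation}
We compare the deterministic learning rates
\begin{equation}\label{eq-det}
\eta_t=\eta_0(t+1)^{-\gamma}
\end{equation}
with the adaptive learning rates of Li and Orabona \cite{LO},
\begin{equation}\label{eq-ada}
\eta_t=\alpha S_t^{-\gamma},\qquad S_t=\beta+\sum_{s<t}\|\bg_s\|^2,\qquad \gamma=\tfrac12+\ve .
\end{equation}
When the iterates stay in a compact set, the standard convergence theory covers the same range $\frac12<\gamma\le1$ for both rules.

Weighted low-rank approximation asks for a matrix $P$ of rank at most $k$ that minimizes $\sum w_{i,j}(p_{i,j}-a_{i,j})^2$. Xu, Yang and Wu \cite{XYW} write $P=U\,\mathrm{diag}(\bx)V^T$, with $U$ and $V$ in Stiefel manifolds, and run \eqref{eq-sgd} on the triples $(U,\bx,V)$. Yang, Xu and Wu \cite{YXW} prove convergence for the adaptive version. They add a regularizer $\lambda\|P\|_F^2$ and require $\eta_0<\lambda/(4k+2\lambda^2)$. This yields a ``$\kappa$-confinement'', which keeps the iterates in a compact set. The permitted learning rates vanish with $\lambda$, and their experiments suggest that the adaptive rule loses its advantage as $\lambda\to0$. Later work also assumes confined iterates \cite{Wu} or treats constrained versions of the problem \cite{XW}.

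\subsection{Overview and Main Contributions}
We ask what these algorithms do on the original problem, where $\lambda=0$. The cost may then have no minimizer \cite{GG}. We measure stationarity by the time average
\begin{equation}\label{eq-Gamma}
\Gamma_T=\frac1{\tau_T}\sum_{t<T}\eta_t\|\nabla F(x_t)\|^2,\qquad\text{where }\tau_T=1+\sum_{t<T}\eta_t .
\end{equation}
The two rules turn out to have different critical exponents, and the adaptive rule has the larger range of convergence (Theorems \ref{thm-wlra} and \ref{thm-sharp}).
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
 & $\Gamma_T\to0$ almost surely, & $\Gamma_T\to\infty$ with high probability\\
 & for all data and initial values & on a rank-one completion problem\\ \hline
Adaptive rule \eqref{eq-ada} & $\frac12<\gamma\le1$ & $\frac13<\gamma<\frac12$\\
Deterministic rule \eqref{eq-det} & $\frac23<\gamma<1$ & $\frac12<\gamma<\frac23$
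\end{tabular}
\end{center}
So the whole range $0<\ve\le\frac12$ of \cite{YXW} survives without regularization. The classical conditions $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$ do not suffice, however small $\eta_0$ is. For the deterministic rule we also show that the worst-case growth exponent of $\Gamma_T$ is exactly $\max\{2-3\gamma,\gamma-1\}$.

The proofs have three main ingredients.
\begin{enumerate}
\item Curvature and noise variance can both be of order $\|P\|_F^2$, and $\eta_t$ reacts to a large gradient only after that gradient has been used. Theorem \ref{thm-main} handles this by replacing the confinement with a function that may grow without bound, but only when the sampled gradients are large enough to lower the learning rate.
\item The function $1+\|P\|_F^2$ has this property because of a lower bound on the Riemannian gradient of a single matrix entry (Lemma \ref{lem-entry}).
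\item The negative results all come from completing the diagonal and the superdiagonal of the identity matrix to rank one. We trap the random iterates in an unbounded region and track their escape.
\end{enumerate}

Several earlier works go beyond global smoothness. Faw et al.\ \cite{FRCS} analyze AdaGrad-Norm when curvature and noise are controlled by the gradient, whereas here they are controlled by the size of the iterate. Patel and Berahas \cite{PB} construct objectives, tailored to the step sizes, on which gradient descent escapes with non-vanishing gradient. For the Euclidean factorization $P=BA$, Wang, Liu and Lui \cite{WLL} obtain stationarity guarantees using normalization, momentum and a fixed horizon. They also show that plain stochastic gradient descent can fail in expectation under heavy-tailed noise. In the present paper the recursion is unmodified, and all noise comes from sampling finitely many entries.

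Our conclusion implies $\liminf\|\nabla F(x_t)\|=0$. We do not prove that $\|\nabla F(x_t)\|\to0$, which \cite{YXW} obtains for $\lambda>0$. We also do not decide whether $\Gamma_T\to0$ at the two critical exponents themselves.

\section{A Convergence Theorem}

\subsection{Relevant Concepts}
A retraction is a $C^1$ map $R:TM\to M$ with $R_x(\mathbf 0)=x$ and $dR_x(\mathbf 0)=\mathrm{id}$ \cite[Definition 4.1.1]{AMS}. Throughout, $\Omega$ is a finite probability space, $f:M\times\Omega\to\R$ is $C^1$ in its first variable, and $F=E(f)$. The samples $\omega_t$ are drawn independently from $\Omega$. We write $E_t$ for the expectation conditioned on $\omega_0,\dots,\omega_{t-1}$.

We use Kronecker's Lemma: if $0<\tau_t\uparrow\infty$ and $\sum_t y_t/\tau_t$ converges, then $\sum_{t<T}y_t=o(\tau_T)$.

\begin{definition}[$\kappa$-restraint]\label{def-restraint}
Let $\kappa>0$. A function $\rho:M\to[1,\infty)$ is a $\kappa$-restraint of $f$ if there is an $L>0$ with the following property. For all $x\in M$, $\omega\in\Omega$ and $s\in[0,\kappa]$, the vector $\bg=\nabla_Mf(x,\omega)$ and the point $x^+=R_x(-s\bg)$ satisfy
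\begin{gather}
0\le F(x)\le L\rho(x),\qquad \|\bg\|\le L\rho(x),\label{eq-R1}\\
F(x^+)\le F(x)-s\langle\nabla F(x),\bg\rangle+L\rho(x)s^2\|\bg\|^2,\label{eq-R2}\\
\rho(x^+)\le\rho(x)+Ls\min\{1,\|\bg\|\}.\label{eq-R3}
\end{gather}
\end{definition}

\subsection{The Convergence Theorem}

\begin{theorem}\label{thm-main}
Assume that:
\begin{enumerate}
\item $f$ has a $\kappa$-restraint $\rho$ for some $\kappa>0$;
\item $x_0\in M$, $\alpha>0$, $\beta>0$ and $0<\ve\le\frac12$ are arbitrary.
\end{enumerate}
Define $x_t$ and $\eta_t$ by \eqref{eq-sgd} and \eqref{eq-ada}. Then, almost surely, $\tau_T\to\infty$ and $\Gamma_T\to0$.
\end{theorem}

In the next two lemmas we assume $\eta_0\le\kappa$ and write $\rho_t=\rho(x_t)$. Both lemmas hold for every sequence of samples, with constants $C$ that depend on neither $t$ nor the samples. The comparisons of sums with integrals follow \cite[Lemma 2]{LO}.

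\begin{lemma}\label{lem-growth}
We have $\rho_t\le C\tau_t$, $\rho_t^2\le C\tau_tS_t^{(1-\ve)/2}$ and $\tau_t\to\infty$.
\end{lemma}

\begin{proof}
The first bound follows from \eqref{eq-R3}. Put $m_s=\min\{1,\|\bg_s\|^2\}$. By \eqref{eq-R3} and the Cauchy--Schwarz Inequality,
\[
\rho_t\le\rho_0+L\Big(\tau_t\sum_{s<t}\eta_sm_s\Big)^{1/2}.
\]
The intervals $[S_s,S_s+m_s]$ with $s<t$ lie in $[\beta,S_t]$ and have disjoint interiors. Every $y$ in the $s$th interval satisfies $\beta\le y\le(1+1/\beta)S_s$, so $\eta_s\le Cy^{-(1+\ve)/2}$. Hence
\[
\sum_{s<t}\eta_sm_s\le C\int_\beta^{S_t}y^{-(1+\ve)/2}\,dy\le CS_t^{(1-\ve)/2},
\]
which gives the second bound. If $\tau_t$ were bounded, then $\rho_t$ and $\|\bg_t\|$ would be bounded too. Then $S_t=O(t)$ and $\sum\eta_t=\infty$, a contradiction.
\end{proof}

\begin{lemma}\label{lem-jumps}
Let $d_t=\eta_t\langle\nabla F(x_t),\bg_t\rangle$. There are $\delta_t\ge0$ with $\sum_t\delta_t\le C$ such that
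\[
d_t\le F(x_t)-F(x_{t+1})+C\tau_t\delta_t\qquad\text{and}\qquad d_t^2\le C\tau_t^2\delta_t .
\]
\end{lemma}

\begin{proof}
Call $t$ a jump if $\|\bg_t\|^2>S_t$.

If $t$ is not a jump, set $\delta_t=\eta_t^2\|\bg_t\|^2$. Since $S_{t+1}\le2S_t$, we have $\delta_t\le C\int_{S_t}^{S_{t+1}}y^{-1-2\ve}dy$. So these terms have sum at most $C$. The first inequality follows from \eqref{eq-R2} and $\rho_t\le C\tau_t$. The second follows from $\|\nabla F(x_t)\|\le L\rho_t\le C\tau_t$.

If $t$ is a jump, set $\delta_t=S_t^{-\ve/2}$. Each jump at least doubles $S_t$, so these terms are dominated by a geometric series. Lemma \ref{lem-growth} gives $\rho_t^2S_t^{-1/2}\le C\tau_t\delta_t$. By \eqref{eq-R1},
\[
|d_t|\le L^2\eta_t\rho_t^2\le C\rho_t^2S_t^{-1/2}\le C\tau_t\delta_t .
\]
Moreover, $S_t^{1/2}<\|\bg_t\|\le L\rho_t$, and therefore
\[
F(x_{t+1})-F(x_t)\le L\rho_{t+1}\le C\rho_t\le C\rho_t^2S_t^{-1/2}\le C\tau_t\delta_t .
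\]
Since $\delta_t\le C$, both inequalities follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
Suppose first that $\eta_0\le\kappa$. By Lemma \ref{lem-jumps} and Kronecker's Lemma,
\[
\sum_{t<T}d_t\le F(x_0)+C\sum_{t<T}\tau_t\delta_t=o(\tau_T).
\]
Also $\sum_td_t^2/\tau_t^2\le C$. So the martingale $\sum_{t<T}(d_t-E_td_t)/\tau_t$ is bounded in $L^2$ and converges almost surely. By Kronecker's Lemma again, $\sum_{t<T}(d_t-E_td_t)=o(\tau_T)$ almost surely. As $E_td_t=\eta_t\|\nabla F(x_t)\|^2$, we get $\Gamma_T\to0$.

For general $\eta_0$, let $\sigma$ be the first $t$ with $\eta_t\le\kappa$. On $\{\sigma<\infty\}$, condition on the samples before $\sigma$ and apply the first case with $(x_\sigma,S_\sigma)$ in place of $(x_0,\beta)$. The finitely many earlier terms do not affect the limit.

On $\{\sigma=\infty\}$, we have $\tau_T\to\infty$, and $S_t$ is bounded, so $\|\bg_t\|\to0$. Fix a rational $r>0$. Whenever $\|\nabla F(x_t)\|>r$, the conditional probability that $\|\bg_t\|>r$ is at least the smallest positive mass of a point of $\Omega$. By L\'evy's conditional Borel--Cantelli Lemma \cite[Chapter 12]{Wil}, this happens only finitely often, almost surely on $\{\sigma=\infty\}$. Thus $\|\nabla F(x_t)\|\to0$ and $\Gamma_T\to0$ on this event as well.
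\end{proof}

\section{An Application: Unregularized Weighted Low-Rank Approximation}

\subsection{The Random Function and the Retraction}
We use the setting of \cite[Section 3]{YXW} with $\lambda=0$. Fix $k\le\min\{m,n\}$, a matrix $A=[a_{i,j}]\in\R^{m\times n}$ and weights $w_{i,j}\ge0$ with sum $1$. Let
\[
M=V_k(\R^m)\times\R^k\times V_k(\R^n),\qquad V_k(\R^m)=\{U\in\R^{m\times k}~|~U^TU=I_k\},
\]
with the metric induced by the ambient Euclidean space. For $X=(U,\bx,V)\in M$, put $D=\mathrm{diag}(\bx)$ and $P=[p_{i,j}]=UDV^T$. Note that $\|P\|_F=\|\bx\|$. The pair $(i,j)$ is sampled with probability $w_{i,j}$. The random function and its expectation are
\[
g_{i,j}(X)=(p_{i,j}-a_{i,j})^2,\qquad G(X)=\sum_{i,j}w_{i,j}(p_{i,j}-a_{i,j})^2 .
\]
The retraction is $R_X(Y,\hat\bx,Z)=(\qf(U+Y),\bx+\hat\bx,\qf(V+Z))$, where $\qf$ orthonormalizes the columns by the Gram--Schmidt Process. The orthogonal projection onto $T_UV_k(\R^m)$ is $\Pi_U(\xi)=\xi-U\,\mathrm{sym}(U^T\xi)$, where $\mathrm{sym}(B)=\frac12(B+B^T)$. See \cite[Examples 3.6.2 and 4.1.3]{AMS}.

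Fix $(i,j)$ and abbreviate $p=p_{i,j}$, $a=a_{i,j}$ and $r=p-a$. Let $\bu,\bv\in\R^k$ be the $i$th row of $U$ and the $j$th row of $V$, and let $\bz=(u_lv_l)_{l=1}^k$. These three vectors have norm at most $1$, and $p=\langle\bz,\bx\rangle$. We have
\begin{equation}\label{eq-grad}
\nabla g_{i,j}=2r\nabla p,\qquad \nabla p=\big(\Pi_U(\mathbf e_i(D\bv)^T),\ \bz,\ \Pi_V(\mathbf e_j(D\bu)^T)\big).
\end{equation}

\subsection{The $\kappa$-restraint}
Define $\rho(X)=1+\|\bx\|^2$. In this subsection, $C$ depends only on $m$, $n$, $k$ and $A$. By \eqref{eq-grad},
\begin{equation}\label{eq-basic}
r^2\le C\rho,\qquad G\le C\rho,\qquad \|\nabla g_{i,j}\|^2\le8\rho r^2 .
\end{equation}

\begin{lemma}\label{lem-entry}
At every point of $M$, $\|\nabla p\|\ge\min\big\{\frac{|p|}8,\frac1{2\sqrt k}\big\}$.
\end{lemma}

\begin{proof}
Put $\by=D\bv$ and $\by'=D\bu$, so that $\langle\bu,\by\rangle=\langle\bv,\by'\rangle=p$. Then
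\[
\|\Pi_U(\mathbf e_i\by^T)\|^2=\|\by\|^2-\|\mathrm{sym}(\bu\by^T)\|^2=\|\by\|^2-\tfrac12(\|\bu\|^2\|\by\|^2+p^2)\ge\tfrac12(\|\by\|^2-p^2).
\]
Suppose that $\|\nabla p\|<|p|/8$. Then $\|\by\|^2-p^2\le p^2/25$. Consequently,
\[
\|\by-p\bu\|^2\le\|\by\|^2-p^2\le p^2/25\qquad\text{and}\qquad\|\bu\|^2\ge p^2/\|\by\|^2\ge25/26 .
\]
By symmetry, $\|\by'-p\bv\|^2\le p^2/25$. Since $u_ly_l=v_ly_l'$, we have
\[
p(u_l^2-v_l^2)=u_l(pu_l-y_l)-v_l(pv_l-y_l').
\]
So $\sum_l|u_l^2-v_l^2|\le2/5$, and
\[
\sqrt k\,\|\bz\|\ge\sum_l|u_lv_l|\ge\sum_l\min\{u_l^2,v_l^2\}\ge\frac{25}{26}-\frac25>\frac12 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem-expansion}
Let $\xi\in T_XM$, and let $P^+=[p^+_{i,j}]$ be the matrix of $X^+=R_X(\xi)$. Then $\|P^+-P\|_F^2\le C\rho(X)\|\xi\|^2$, and
\[
\Big|G(X^+)-G(X)-\langle\nabla G(X),\xi\rangle-\sum_{i,j}w_{i,j}(p^+_{i,j}-p_{i,j})^2\Big|\le C\sqrt{G(X)\rho(X)}\,\|\xi\|^2 .
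\]
\end{lemma}

\begin{proof}
Write $\xi=(Y,\hat\bx,Z)$ and $U^+=\qf(U+Y)$. Then $\|U^+-U\|\le C\|Y\|$ and $\|U^+-U-Y\|\le C\|Y\|^2$. For $\|Y\|\le1$ this is Taylor's Theorem on a compact set, and for $\|Y\|\ge1$ it holds because $U$ and $U^+$ are bounded. The same bounds hold for $V^+$. Expanding $P^+=U^+D(V^+)^T+U^+\mathrm{diag}(\hat\bx)(V^+)^T$ gives
\[
\|P^+-P\|_F\le C\sqrt\rho\,\|\xi\|,\qquad\|P^+-P-dP(\xi)\|_F\le C\sqrt\rho\,\|\xi\|^2 .
\]
The cost is quadratic in $P$, and its gradient with respect to $P$ has norm at most $2\sqrt G$. Its exact expansion at $P$ now gives the claim.
\end{proof}

\begin{proposition}\label{prop-restraint}
The function $\rho$ is a $\frac12$-restraint of $g$. Moreover, for $0\le s\le\frac12$ and $X^+=R_X(-s\nabla g_{i,j}(X))$,
\begin{equation}\label{eq-rho-step}
\rho(X^+)-\rho(X)\le2s(a^2-p^2).
\end{equation}
\end{proposition}

\begin{proof}
Conditions \eqref{eq-R1} and \eqref{eq-R2} follow from \eqref{eq-basic} and Lemma \ref{lem-expansion}. Since $\bx^+=\bx-2sr\bz$,
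\[
\rho(X^+)-\rho(X)=-4srp+4s^2r^2\|\bz\|^2\le-4srp+2sr^2=2s(a^2-p^2).
\]
So the increment is at most $Cs$, and it is non-positive unless $|p|<|a|$. If $|p|<|a|$, then $|r|\le C$, and Lemma \ref{lem-entry} gives $|p|\le C\|\nabla p\|$. Also $\|\bz\|^2\le\|\bz\|\le\|\nabla p\|$. So in this case the increment is at most $Cs|r|\|\nabla p\|\le Cs\|\nabla g_{i,j}\|$. This proves \eqref{eq-R3}.
\end{proof}

\subsection{The Algorithm}
At step $t$, the algorithm samples $(i_t,j_t)$ and sets $X_{t+1}=R_{X_t}(-\eta_t\bg_t)$, where $\bg_t=\nabla g_{i_t,j_t}(X_t)$. From now on, $\Gamma_T$ is given by \eqref{eq-Gamma} with $G$ in place of $F$.

\begin{theorem}\label{thm-wlra}
For all data $A$, weights $w_{i,j}$, ranks $k$ and initial points $X_0\in M$, the following hold almost surely.
\begin{enumerate}
\item Under the adaptive rule \eqref{eq-ada}, with any $\alpha,\beta>0$ and $0<\ve\le\frac12$, we have $\tau_T\to\infty$ and $\Gamma_T\to0$.
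\item Under the deterministic rule \eqref{eq-det}, with any $\eta_0>0$ and $\frac12<\gamma<1$, we have
\[
\Gamma_T=O\big(T^{\max\{2-3\gamma,\,\gamma-1\}}\log^3T\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Part (1) follows from Theorem \ref{thm-main} and Proposition \ref{prop-restraint}.

For Part (2), let $r_t$ be the sampled residual. There are finitely many steps with $\eta_t>\frac12$, and they have finitely many outcomes, so they only affect constants. Summing \eqref{eq-rho-step} gives
\[
\rho(X_T)+\sum_{t<T}\eta_tr_t^2\le CT^{1-\gamma}\qquad(T\ge1).
\]
By \eqref{eq-basic}, $\rho(X_t)\eta_t^2\|\bg_t\|^2\le C(t+1)^{2-3\gamma}\eta_tr_t^2$. The sum of these terms over $2^l\le t+1<2^{l+1}$ is therefore at most $C2^{l(3-4\gamma)}$. Taking expectations in \eqref{eq-R2} and summing, we obtain
\[
E(\tau_T\Gamma_T)\le CT^{\max\{3-4\gamma,0\}}\log T\qquad(T\ge2).
\]
By Markov's Inequality and the Borel--Cantelli Lemma, $\tau_T\Gamma_T=O(T^{\max\{3-4\gamma,0\}}\log^3T)$ almost surely along $T=2^l$. Since $\tau_T\Gamma_T$ is non-decreasing and $\tau_T\asymp T^{1-\gamma}$, the claim follows.
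\end{proof}

\begin{remark}
The same computation removes the restriction $\eta_0=O(\lambda)$ when $\lambda>0$. In that case $\bx^+=\bx-2s(r\bz+\lambda\bx)$, and $\|r\bz+\lambda\bx\|^2\le(1+\lambda)(r^2+\lambda\|\bx\|^2)$. For $s\le1/(2+2\lambda)$, this gives $\|\bx^+\|^2\le(1-2s\lambda)\|\bx\|^2+2sa^2$. So the iterates are confined whenever $\eta_0\le1/(2+2\lambda)$.
\end{remark}

\section{Sharpness of the Exponents}

\subsection{A Matrix Completion Problem}
In this section $k=1$, $m=n\ge3$ and $A=I_n$. The weights equal $1/N$ on the $N=2n-1$ entries $(l,l)$ and $(l,l+1)$, and they vanish elsewhere. The infimum of $G$ is $0$, and it is not attained. The case $n=2$ is, up to transposition, the ill-posed example of Gillis and Glineur \cite{GG}.

\begin{theorem}\label{thm-sharp}
Fix $\delta>0$ and one of the following rules:
\begin{itemize}
\item[(D)] the rule \eqref{eq-det} with $\frac12<\gamma<1$, for which we set $\mu=\frac{\gamma}{1-\gamma}$;
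\item[(A)] the rule \eqref{eq-ada} with $\frac13<\gamma<1$ and fixed $\alpha$, for which we set $\mu=\frac{2\gamma}{1-\gamma}$. Here $\beta$ is determined by $\eta_0$.
\end{itemize}
For every sufficiently large $n$, there is a non-empty open set $\mathcal O\subset M$ with the following property. For each $X_0\in\mathcal O$ there are $c,C>0$ such that, for all sufficiently small $\eta_0$, with probability at least $1-C\eta_0$:
\begin{itemize}
\item $\tau_t\to\infty$, and $c\tau_t^{1-1/n}\le\|P_t\|_F^2\le C\tau_t$ for all $t$;
\item $\Gamma_T\ge\tau_T^{2-\mu-\delta}$ for all large $T$.
\end{itemize}
\end{theorem}

Note that $\mu>1$. The condition $\mu<2$ means $\gamma<\frac23$ under (D) and $\gamma<\frac12$ under (A), which gives the last column of the table in the introduction.

Under (D), we have $\tau_T^{2-\mu}\asymp T^{2-3\gamma}$. Also $\Gamma_T\ge\eta_0\|\nabla G(X_0)\|^2/\tau_T$. So the exponent in Theorem \ref{thm-wlra}(2) cannot be lowered. Under (A) with $\gamma>\frac12$, the theorem shows that the iterates in Theorem \ref{thm-wlra}(1) can indeed escape to infinity.

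\subsection{A Trapping Region}
Write $X=(u,x,v)$, where $u,v\in\R^n$ are unit vectors. We work where $x$ and all coordinates of $u$ and $v$ are positive. List these coordinates along a path:
\[
(z_0,z_1,\dots,z_N)=(v_1,u_1,v_2,u_2,\dots,v_n,u_n).
\]
The observed entries are $p_e=xz_{e-1}z_e$ for $1\le e\le N$. Their targets are $a_e=1$ for odd $e$ and $a_e=0$ for even $e$. Put $h_e=(p_e-a_e)p_e$.

If $e$ is sampled and corresponds to the entry $(i,j)$, then \eqref{eq-grad} reads
\begin{equation}\label{eq-g1}
\bg=2h_e\big(\mathbf e_i/u_i-u,\ 1/x,\ \mathbf e_j/v_j-v\big).
\end{equation}
So a step with learning rate $\eta$ is given by
\begin{equation}\label{eq-step}
x^+=x\Big(1-\frac{2\eta h_e}{x^2}\Big),\qquad
z_i^+=\frac{z_i}{Q_i}\Big(1+2\eta h_e\Big(1-\frac{\mathbf 1_{i\in\{e-1,e\}}}{z_i^2}\Big)\Big)\quad(0\le i\le N),
\end{equation}
where the normalizing factors satisfy $1\le Q_i^2\le1+\eta^2\|\bg\|^2$. We write $\Delta$ for the change of a quantity in one step, and $E\Delta$ for its average over $e$.

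Set $\nu=2/(n-1)\le1$. We will choose a small $\zeta>0$, then a large $x_*\ge7$ and a small $\chi_*\in(0,1)$, and finally a small $c_*>0$. These numbers and the constants $c,C>0$ in this subsection depend only on $n$. Define
\[
b_e=\log\frac{p_e}{3/4}\quad(e\text{ odd}),\qquad b_e=\log\frac{\sqrt3/4}{p_e}\quad(e\text{ even}),
\]
and
\[
Y_{i,j}=\sum_{e=i+1}^jb_e-\zeta(j-i)^2\quad(0\le i\le j\le N),\qquad Y_e=\log\frac2{p_e}\quad(e\text{ odd}).
\]
Let $\mathcal D$ be the region where $x\ge x_*$, all $z_i$ are positive, all $Y_e$ are positive, and $Y_{i,j}>0$ for all $i<j$. A step is \emph{admissible} if it starts in $\mathcal D$ and $\eta x^{2+\nu}\le\chi_*$.

To measure the escape, we define, for $1\le l<n$,
\[
H_l=1-\sum_{i\le l}u_i^2-\sum_{j>l}v_j^2,\qquad\Lambda_l=x^2+\log H_l,\qquad\Lambda=\frac1{n-1}\sum_{l<n}\Lambda_l .
\]
The functions $\Lambda_l$ play the role that the balancedness invariants \cite{DHL} play for Euclidean factorizations.

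\begin{lemma}\label{lem-region}
On $\mathcal D$, we have $\frac34<p_e<2$ for odd $e$ and $0<p_e<\frac{\sqrt3}4$ for even $e$. Furthermore,
\[
z_i\ge\frac3{4x},\qquad\|\bg\|\le Cx,\qquad\frac13\le H_l\le1,\qquad u_1^{-2}\ge\frac{x^2}6,\qquad\sum_{l<n}p_{2l}^2\ge cx^{-\nu}.
\]
\end{lemma}

\begin{proof}
The bounds on $p_e$ follow from $Y_{e-1,e}>0$ and $Y_e>0$. Each $z_i$ is a factor of some $p_e$ with $e$ odd. This gives the bound on $z_i$, and then \eqref{eq-g1} bounds $\|\bg\|$.

The ratios $u_l/u_{l+1}=p_{2l}/p_{2l+1}$ and $v_{l+1}/v_l=p_{2l}/p_{2l-1}$ are less than $1/\sqrt3$. So each of the two sums in $H_l$ is at most $\frac13$. In particular, $v_1^2\ge\frac23$ and $u_1^2=p_1^2/(xv_1)^2\le6/x^2$. Finally,
\[
\prod_{l<n}p_{2l}=\frac1{xu_nv_1}\prod_{l\le n}p_{2l-1}\ge\frac{(3/4)^n}x,
\]
and the last bound follows from the inequality of arithmetic and geometric means.
\end{proof}

\begin{lemma}\label{lem-Lambda}
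After an admissible step, $x$, all $z_i$ and all $H_l$ are still positive, and
\begin{equation}\label{eq-Lambda}
\Delta\Lambda_l=\frac{4\eta p_{2l}^2}{H_l}\mathbf 1_{e=2l}+O(\eta^2\|\bg\|^2).
\end{equation}
In particular, $|\Delta\Lambda_l|\le C\eta$ and $E\Delta\Lambda\ge c\eta x^{-\nu}$.
\end{lemma}

\begin{proof}
By \eqref{eq-step} and Lemma \ref{lem-region}, the relative changes of $x$ and $z_i$ are $O(\chi_*)$, and $\eta\|\bg\|=O(\chi_*)$. So for small $\chi_*$ positivity is preserved, and $H_l\ge\frac16$ along the whole step.

Let $e$ correspond to the entry $(i,j)$. By \eqref{eq-g1}, the derivatives of $x^2$ and $H_l$ in the direction $-\bg$ are
\[
-4h_e\qquad\text{and}\qquad4h_e(\mathbf 1_{i\le l}+\mathbf 1_{j>l}-1+H_l).
\]
Since $j\in\{i,i+1\}$, we have $\mathbf 1_{i\le l}+\mathbf 1_{j>l}-1=\mathbf 1_{e=2l}$. This gives the first-order term in \eqref{eq-Lambda}. The second derivatives of $\Lambda_l\circ R_X$ along the step are bounded independently of $x$, which gives the error term.

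The remaining claims follow from Lemma \ref{lem-region}, because $\eta^2\|\bg\|^2\le C\chi_*\eta x^{-\nu}$ and $\chi_*$ is small.
\end{proof}

We now add one function that depends on time:
\[
Y_*=\Lambda^{1+\nu/2}-x_*^{2+\nu}-c_*\tau_t .
\]
The functions $Y_{i,j}$ with $i<j$, $Y_e$ and $Y_*$ are called \emph{barriers}.

\begin{lemma}\label{lem-barrier}
Consider an admissible step and put $\chi=\eta x^2$. For each barrier $Y$ there is a $\theta\in(0,C\chi]$, independent of the sample, such that
\[
(\Delta Y)^2\le C\chi\theta,\qquad\text{and}\qquad E\Delta Y\ge c\theta\quad\text{if }Y\le\zeta/2 .
\]
\end{lemma}

\begin{proof}
Put $y_i=(-1)^{i+1}\log(\sqrt x\,z_i)$. Then $Y_{i,j}$ differs from $y_j-y_i$ by a constant, and $Y_e=\log2-(y_e-y_{e-1})$. Let $\phi_e=(-1)^eh_e$, $\phi_0=\phi_{N+1}=0$ and $\bar h=\sum_eh_e=O(1)$. Taking logarithms in \eqref{eq-step} gives $|\Delta y_i|\le C\eta z_i^{-2}$ and
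\begin{equation}\label{eq-drift}
E\Delta y_i=\frac{2\eta}N\Big(\frac{\phi_i-\phi_{i+1}}{z_i^2}+(-1)^{i+1}\bar h\Big)+O\Big(\frac\eta{z_i^2}\big(\chi_*+x_*^{-2}\big)\Big).
\end{equation}
The implied constant does not depend on $\zeta$, $x_*$ or $\chi_*$.

\emph{The barrier $Y_{i,j}$.} Take $\theta=\eta(z_i^{-2}+z_j^{-2})$, so that $|\Delta Y_{i,j}|\le C\theta$ and $\theta\le C\chi$. As a function of $b=b_e$, the quantity $\phi_e$ equals
\[
\tfrac34\exp(b)-\tfrac9{16}\exp(2b)\quad(e\text{ odd}),\qquad\tfrac3{16}\exp(-2b)\quad(e\text{ even}).
\]
Both functions decrease on $[0,\infty)$, and both equal $\frac3{16}-\frac38b+O(b^2)$ near $0$. The numbers $3/4$ and $\sqrt3/4$ were chosen to make these expansions agree.

Suppose that $Y_{i,j}\le\zeta/2$, and let $\ell=j-i$. Since $Y_{i,j-1}\ge0$,
\[
0<b_j=Y_{i,j}-Y_{i,j-1}+\zeta(2\ell-1)\le\zeta(2\ell-\tfrac12).
\]
If $j<N$, then also
\[
b_{j+1}=Y_{i,j+1}-Y_{i,j}+\zeta(2\ell+1)\ge\zeta(2\ell+\tfrac12).
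\]
Hence $\phi_j-\phi_{j+1}\ge\frac38\zeta-O(\zeta^2)\ge\zeta/4$ for small $\zeta$. This bound also holds for $j=N$, where $\phi_N=\frac3{16}-O(\zeta)$ and $\phi_{N+1}=0$. The same argument at the left end gives $\phi_{i+1}-\phi_i\ge\zeta/4$. So the $\phi$-terms in \eqref{eq-drift} contribute at least $\zeta\theta/(2N)$ to $E\Delta Y_{i,j}$.

If $\ell$ is even, the $\bar h$-terms cancel. If $\ell$ is odd, then $y_j-y_i=\pm\log(xz_iz_j)$, which is bounded because $0<Y_{i,j}\le\zeta/2$. In that case $\theta\ge2\eta/(z_iz_j)\ge c\eta x$, so the $\bar h$-terms are $O(\theta/x_*)$. For large $x_*$ and small $\chi_*$, we get $E\Delta Y_{i,j}\ge\zeta\theta/(4N)$.

\emph{The barrier $Y_e$.} Take $\theta=\eta(z_{e-1}^{-2}+z_e^{-2})$. Again $|\Delta Y_e|\le C\theta$ and $\theta\le C\chi$. Moreover, $\theta\ge2\eta x/p_e\ge\eta x$. If $Y_e\le\zeta/2$, then $p_e\ge\frac32$, so $\phi_e\le-\frac34$, while $\phi_{e\pm1}\ge0$. The $\phi$-terms contribute at least $3\theta/(2N)$ to $E\Delta Y_e$, and the other terms are absorbed as before.

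\emph{The barrier $Y_*$.} Take $\theta=\eta$. Since $x^2-\log3\le\Lambda\le x^2$, Lemma \ref{lem-Lambda} gives $|\Delta Y_*|\le C\eta x^\nu\le C\eta x$. By convexity,
\[
E\Delta Y_*\ge(1+\tfrac\nu2)\Lambda^{\nu/2}E\Delta\Lambda-c_*\eta\ge c\eta
\]
if $c_*$ is small.
\end{proof}

\subsection{The Escape to Infinity}
Let $\mathcal O$ be the open set of points with positive coordinates at which all barriers exceed $\zeta/2$ at time $0$. To see that it is non-empty, take $u_l\propto s^{n-l}$, $v_l\propto s^{l-1}$ and $x=1/(u_1v_1)$ for a small $s>0$. Then $p_e=1$ for odd $e$, $p_e=s$ for even $e$, and $x\ge s^{1-n}$. In particular, all $b_e\ge\log\frac43$. Since we may assume $\zeta(N+1)\le\log\frac43$, this point lies in $\mathcal O$ for small $s$.

Fix $X_0\in\mathcal O$. Let $\sigma$ be the first time at which a coordinate or a barrier is non-positive or undefined. Assume that $\eta_0\le\frac12$, and that $n$ is so large that
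\[
\mu':=\mu\Big(1-\frac3{2n}\Big)>1+\frac2n .
\]
Then also $\mu'>1+\frac\nu2=\frac n{n-1}$. Constants may now depend on $X_0$, $\gamma$ and $\alpha$, but not on $\eta_0$. For $t<\sigma$, the inequalities $Y_*>0$ and $\Lambda\le x^2$, together with \eqref{eq-rho-step}, show that $X_t\in\mathcal D$ and
\begin{equation}\label{eq-x-growth}
c\tau_t^{1-1/n}\le x_t^2\le C\tau_t .
\end{equation}

\begin{lemma}\label{lem-rates}
If $\eta_0$ is small, then every step $t<\sigma$ is admissible and satisfies $\eta_t\le C\tau_t^{-\mu'}$.
\end{lemma}

\begin{proof}
The bound on $\eta_t$ implies admissibility. Indeed, with \eqref{eq-x-growth} it gives
\[
\eta_tx_t^{2+\nu}\le C\eta_t^{1-(1+\nu/2)/\mu'}\le C\eta_0^{1-(1+\nu/2)/\mu'}\le\chi_* .
\]
Under (D), the bound follows from $\tau_t\le C(t+1)^{1-\gamma}$.

Under (A), we use induction. Suppose that all steps $s<t$ are admissible. Since $\beta$ is large,
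\[
\|\bg_s\|^2\le Cx_s^2\le C/\eta_s\le CS_s^\gamma\le S_s .
\]
So $S_{s+1}\le2S_s$, and comparison with an integral gives $\sum_{s<t}\eta_s\|\bg_s\|^2\le CS_t^{1-\gamma}$.

When $e=2$ is sampled, \eqref{eq-g1} and Lemma \ref{lem-region} give $\|\bg\|\ge2p_2^2(u_1^{-2}-1)^{1/2}\ge cxp_2^2$. In every admissible step, $\eta\|\bg\|\le C/x$. Thus \eqref{eq-Lambda} yields $|\Delta\Lambda_1|\le C\eta\|\bg\|/x$, and so $\Delta(\Lambda_1^{3/2})\le C\eta\|\bg\|$. Summing and using the Cauchy--Schwarz Inequality, we obtain
\[
x_t^6\le C\Big(1+\sum_{s<t}\eta_s\|\bg_s\|\Big)^2\le C\tau_tS_t^{1-\gamma}.
\]
By \eqref{eq-x-growth}, $S_t^{1-\gamma}\ge c\tau_t^{2-3/n}$. Therefore $\eta_t=\alpha S_t^{-\gamma}\le C\tau_t^{-\mu'}$, with $C$ independent of $t$.
\end{proof}

\begin{lemma}\label{lem-exit}
If $\eta_0$ is small, then $\Pr(\sigma<\infty)\le C\eta_0$.
\end{lemma}

\begin{proof}
Choose an integer $q$ with $q(1-1/\mu')\ge4$, and let $\psi(y)=\max\{\zeta/2-y,0\}^q$. Fix a barrier $Y$ and a time $t<\sigma$. Put $\chi_t=\eta_tx_t^2$ and $J=\max\{\zeta/2-Y,0\}$. By Lemma \ref{lem-barrier}, $|\Delta Y|\le C\chi_t$, and Taylor's Theorem gives
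\[
E_t\Delta\psi(Y)\le\theta\big(-cJ^{q-1}+C\chi_t(J+\chi_t)^{q-2}\big)\le C\chi_t^q .
\]
The last inequality holds because the bracket is negative unless $J\le C\chi_t$.

By Lemma \ref{lem-rates} and \eqref{eq-x-growth}, $\chi_t\le C\eta_t^{1-1/\mu'}$. Hence $\chi_t^q\le C\eta_t^4\le C\eta_0\eta_t\tau_t^{-2}$, and $\sum_{t<\sigma}\chi_t^q\le C\eta_0$.

Let $\Psi_t$ be the sum of $\psi(Y)$ over all barriers at time $t$. Since $\Psi_0=0$, we have $E(\Psi_{\min\{T,\sigma\}})\le C\eta_0$ for all $T$. If $\sigma<\infty$, then step $\sigma-1$ is admissible. By Lemma \ref{lem-Lambda}, at time $\sigma$ all coordinates are positive and all barriers are defined. So some barrier is non-positive, and $\Psi_\sigma\ge(\zeta/2)^q$. Markov's Inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-sharp}]
By Lemma \ref{lem-exit}, it suffices to prove both conclusions almost surely on $\{\sigma=\infty\}$. The bounds on $\|P_t\|_F^2=x_t^2$ are \eqref{eq-x-growth}. In the rest of the proof, constants may depend on $\eta_0$.

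We first claim that $\eta_T\ge c\tau_T^{-\mu}$. This is clear under (D). Under (A), it follows from
\[
\alpha S_T^{1-\gamma}=\eta_TS_T\le\eta_0\beta+\sum_{t<T}\eta_t\|\bg_t\|^2\le C\tau_T^2 .
\]
Since $T\eta_T\le\tau_T$, we get
\begin{equation}\label{eq-T}
T\le C\tau_T^{1+\mu}.
\end{equation}
In particular, $\tau_T\to\infty$.

The proof of Lemma \ref{lem-Lambda} shows that $\Lambda$ has positive derivative in the direction $-\nabla G$. So $\nabla G(X_0)\ne0$ and $\Gamma_T\ge c/\tau_T$. This settles the case $\mu\ge3$.

Now let $\mu<3$, and define
\[
K_t=\eta_tx_t^2\,p_2(X_t)^2\,\mathbf 1_{e_t=2}\in[0,1],
\]
where $e_t$ is the sample at step $t$. By \eqref{eq-Lambda}, $\Delta(\Lambda_1^2)\le CK_t+C\eta_t^2x_t^4$. By Lemma \ref{lem-rates} and \eqref{eq-x-growth},
\[
\sum_{t<T}\eta_t^2x_t^4\le C\sum_{t<T}\eta_t\tau_t^{2-\mu'}\le C\tau_T^{3-\mu'}=o\big(\tau_T^{2-2/n}\big),
\]
whereas $\Lambda_1(X_T)^2\ge c\tau_T^{2-2/n}$. So $\sum_{t<T}K_t\ge c\tau_T^{2-2/n}$ for large $T$. By the Cauchy--Schwarz Inequality and \eqref{eq-T},
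\begin{equation}\label{eq-kicks}
\sum_{t<T}K_t^2\ge c\tau_T^{3-\mu-4/n}.
\end{equation}

Next we show that each sample of the entry $(1,2)$ displaces the entry $(1,1)$ by at least $cK_t$. If $e_t=2$, then \eqref{eq-step}, $u_1^{-2}\ge x^2/6$ and $x^2\ge48$ give
\[
p_1^+\le p_1\exp\big(-2\eta_tp_2^2(u_1^{-2}-2)\big)\le p_1\exp(-K_t/4).
\]
Hence $|\Delta p_1|\ge cK_t$ at every step. Put $d_t=\eta_t\langle\nabla G(X_t),\bg_t\rangle$. Since $G$ is bounded on $\mathcal D$, Lemma \ref{lem-expansion} gives
\[
d_t\ge G(X_t)-G(X_{t+1})+cK_t^2-C\eta_t^2x_t^3 .
\]
The error terms satisfy
\[
\sum_{t<T}\eta_t^2x_t^3\le C\sum_{t<T}\eta_t\tau_t^{3/2-\mu'}\le C\tau_T^{\max\{5/2-\mu',0\}}(1+\log\tau_T).
\]
For large $n$, we have $\max\{\frac52-\mu',0\}<3-\mu-\frac4n$. So \eqref{eq-kicks} yields $\sum_{t<T}d_t\ge c\tau_T^{3-\mu-4/n}$ for large $T$.

Finally, consider the martingale $\sum_{t<\min\{T,\sigma\}}(d_t-E_td_t)$. For $t<\sigma$,
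\[
E_t(d_t^2)\le C\eta_t^2x_t^2\|\nabla G(X_t)\|^2\le C\eta_t\|\nabla G(X_t)\|^2,
\]
so its predictable quadratic variation is at most $C\tau_T\Gamma_T$. Almost surely, a square-integrable martingale converges if this variation stays bounded, and is of smaller order than the variation otherwise \cite[Chapter 12]{Wil}. Since $\sum_{t<T}E_td_t=\tau_T\Gamma_T$, we conclude that, almost surely on $\{\sigma=\infty\}$,
\[
2\tau_T\Gamma_T+O(1)\ge\sum_{t<T}d_t\ge c\tau_T^{3-\mu-4/n}
\]
for large $T$. Taking $n>4/\delta$ completes the proof.
\end{proof}

\end{document}
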